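# Merge SOM simulates finite automata: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The merge self-organizing map (MSOM) is a recurrent network whose memory is a weighted mean of the two vectors stored in its last winner. Strickert and Hammer showed that, with the $L_1$-norm and suitably chosen weights, it simulates any deterministic finite automaton with one accepting state, at delay 4. We give a proof which rests on a single distance identity. It uses one type of neuron instead of four, half as many neurons, any input dimension $d\ge 3$, and any delay of at least 2. A small variation works in the plane and covers the squared Euclidean distance.

*Key words:* Self-organizing map, merge context, recurrent models, finite automata, representation capacity.

## 1 Introduction

A recurrent self-organizing map reads a sequence entry by entry and selects a winner neuron in each step. What it can remember depends on how that winner is passed on. The merge SOM (MSOM) passes on very little: a weighted mean of the winner's weight vector and context vector. These two vectors therefore have two duties. They must make the neuron win on the right occasions, and their mean must carry the right information forward.

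The central capacity result of Strickert and Hammer [6, Theorem 2] shows that both duties can be met. An automaton with states $S$, alphabet $\Sigma$, and one accepting state is simulated with delay 4 by an MSOM with $L_1$-norm, input dimension $|S|\cdot|\Sigma|+4$, and $\mathcal O(|S|\cdot|\Sigma|)$ neurons. The input encoding depends only on $|S|$ and $|\Sigma|$. Their proof spreads each transition over four phases and compares the distances of four types of neurons in each phase.

In this article, a transition takes one step. One coordinate of each weight is chosen so that merging produces the next state exactly, and a second coordinate cancels the effect of this choice on the distance. The winner can then be read off from one formula. We obtain the theorem of [6] in full, and we extend it to low dimensions and other distances. As in [6], the simulation concerns fixed weights; nothing is claimed about finding them by training.

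## 2 Related Work

We first describe the existing proof and then the two classical devices used in the new one.

### *2.1 Capacity of recursive maps*

**MSOM** is treated in [6, Appendix B], the closest earlier work. There, the transition function is written as a Boolean formula and evaluated on an $|S|\times|\Sigma|$ array of coordinates. One phase detects the current pair of state and symbol, and another collects the pairs with a common successor. Each is followed by a cleaning phase, and four more coordinates serve as a clock. Three ideas of that proof survive here: neurons indexed by pairs, weights which carry the next state at equal cost to all competitors, and a slack term (called $\mathtt{GAP}$ there) which equalizes norms.

**Other context models** and their capacity are discussed by Hammer et al. [2,3] and by Hammer and Neubauer [4]. We know of no proof for the merge context other than that of [6], although the full texts of [2,3,4] were not available to us.

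### *2.2 Devices from other models*

**Pair neurons**, one for each combination of a state and a symbol, go back to Minsky's simulation of automata by threshold networks [5].

**Norm equalization** by an extra coordinate is a standard way to reduce maximum inner product search to nearest neighbor search; see Bachrach et al. [1].

In a threshold network, the connections entering a pair neuron can be chosen independently of those leaving it. In MSOM, the same two vectors play both roles. Norm equalization restores the independence in one coordinate, and one coordinate is enough to hold a state.

## 3 The Merge Context and Finite Automata

The model and the notion of simulation are those of [6].

### *3.1 Definition of the dynamic*

A map consists of finitely many neurons $i$, each with a weight $\boldsymbol w^i\in\mathbb R^d$ and a context $\boldsymbol c^i\in\mathbb R^d$. At time $t$, it holds a context descriptor $\mathsf c^t$ and receives an input $\mathbf x^t$. The winner $I_t$ is the neuron which minimizes

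$$\mathrm d_i(t)=(1-\alpha)\cdot\rho(\mathbf x^t-\boldsymbol w^i)+\alpha\cdot\rho(\mathsf c^t-\boldsymbol c^i)\,.$$

The next descriptor is the *merge* of the winner,

$$\mathsf c^{t+1}=(1-\beta)\cdot\boldsymbol w^{I_t}+\beta\cdot\boldsymbol c^{I_t}\,.$$

The simulation in [6] uses $\rho=\|\cdot\|_1$ and $\alpha=\beta=1/2$. Our initial context $\mathsf c^1$, like the one constructed there, is the merge of a particular neuron. We count this neuron as the winner of the empty sequence. The convention plays no role for nonempty inputs.

### *3.2 Capacity of the dynamic*

**Definition 1** *A* finite automaton *$A=(\Sigma,S,\delta)$ has symbols $\Sigma=\{1,\dots,k\}$, states $S=\{1,\dots,n\}$, and a transition function $\delta:S\times\Sigma\to S$. For $s\in\Sigma^*$, let $\delta^{it}(s)$ be the state reached from state $1$ by reading $s$. The sequence $s$ is* accepted *if $\delta^{it}(s)=n$.*

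**Definition 2** *A map* simulates *$A$* with delay *$D$ if there are an encoding $\mathrm{enc}:\Sigma\to(\mathbb R^d)^D$, extended to sequences by concatenation, and a neuron $I_{\rm acc}$ such that, for all $s\in\Sigma^*$,*

$$A\text{ accepts }s\iff I_{\rm acc}\text{ is the last winner on input }\mathrm{enc}(s)\,.$$

**Theorem 1** *Let $A=(\Sigma,S,\delta)$ be a finite automaton, and fix integers $d\ge3$ and $D\ge2$. Then $A$ is simulated with delay $D$ by a map with merge context, $L_1$-norm, $\alpha=\beta=1/2$, input dimension $d$, $|S|\cdot(|\Sigma|+1)$ neurons, and a suitable initial context. The encoding depends only on $|\Sigma|$, and all winners on encoded sequences are unique.*

The choice $d=|S|\cdot|\Sigma|+4$ and $D=4$ gives Theorem 2 of [6]. Appendix A contains the proof, which uses no outside results.

For training, MSOM is defined with the squared Euclidean distance, and $\alpha$ and $\beta$ vary. The next statement covers this setting and saves another dimension. It is not needed for Theorem 1.

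**Theorem 2** *Fix $0<\alpha<1$, $0\le\beta<1$, and $\rho=\|\cdot\|_r$ or $\rho=\|\cdot\|_r^2$ with $1\le r<\infty$. Fix integers $d\ge2$ and $D\ge2$. Then every finite automaton $A=(\Sigma,S,\delta)$ is simulated with delay $D$ by a map with these parameters, $|S|\cdot(|\Sigma|+1)$ neurons, and a suitable initial context. The encoding depends on $A$ only through $|S|$ and $|\Sigma|$, and all winners on encoded sequences are unique.*

Appendix B contains the proof.

## 4 Conclusions

The merge context can carry out a transition of an automaton in one winner selection. No cleaning is needed, because the unwanted coordinates of the descriptor are equally far from all context vectors. No clock is needed, because every step obeys the same rule. The delay serves only to end all accepted sequences in the same neuron. Whether Hebbian learning can reach maps of this kind is a separate question which we have not addressed.

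## A Proof of Theorem 1

It suffices to treat $d=3$, since appending zero coordinates to all vectors changes no distance. Add a blank symbol $0$ to the alphabet, and set $\delta(q,0)=q$ for all states $q$.

**The map.** Represent $b\in\{0,\dots,k\}$ by the input $\mathbf x(b)=(0,b,0)$. For each $q\in S$ and $a\in\{0,\dots,k\}$, take a neuron $(q,a)$ with

$$\boldsymbol w^{(q,a)}=\big(h,\;a,\;2n-|h|\big),\qquad \boldsymbol c^{(q,a)}=(q,0,0),\qquad\text{where } h=2\,\delta(q,a)-q\,.$$

Note that $|h|\le 2n$, and that the merge of this neuron has first coordinate $(h+q)/2=\delta(q,a)$.

**One step.** Let the descriptor be $(p,y,z)$ with $p\in S$, and let the input be $\mathbf x(b)$. Then

$$\begin{aligned}2\cdot\mathrm d_{(q,a)}&=\big(|h|+|b-a|+2n-|h|\big)+\big(|p-q|+|y|+|z|\big)\\&=|p-q|+|b-a|+\big(2n+|y|+|z|\big)\,.\end{aligned}$$

The last bracket is the same for all neurons. Hence:

> $(*)$ If the descriptor has first coordinate $p\in S$ and the input is $\mathbf x(b)$, then $(p,b)$ is the unique winner, and the next descriptor has first coordinate $\delta(p,b)$.

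**The simulation.** Let $\mathsf c^1$ be the merge of neuron $(1,0)$; its first coordinate is $1$. For $b\in\Sigma$, let $\mathrm{enc}(b)$ be $\mathbf x(b)$ followed by $D-1\ge1$ copies of $\mathbf x(0)$. By $(*)$, reading $\mathrm{enc}(b)$ takes the first coordinate of the descriptor from $p$ to $\delta(p,b)$ and ends with the winner $(\delta(p,b),0)$. By induction on the length of $s$, the last winner on $\mathrm{enc}(s)$ is $(\delta^{it}(s),0)$. This is the neuron $I_{\rm acc}:=(n,0)$ exactly when $A$ accepts $s$. $\square$

Table A.1 illustrates the construction.

| neuron | weight | context | merge |
|---|---|---|---|
| $(1,0)$ | $(1,0,3)$ | $(1,0,0)$ | $(1,\,0,\,1.5)$ |
| $(1,1)$ | $(3,1,1)$ | $(1,0,0)$ | $(2,\,0.5,\,0.5)$ |
| $(2,0)$ | $(2,0,2)$ | $(2,0,0)$ | $(2,\,0,\,1)$ |
| $(2,1)$ | $(0,1,4)$ | $(2,0,0)$ | $(1,\,0.5,\,2)$ |

Table A.1. The map for the two-state automaton which accepts the unary sequences of odd length. For $D=2$, the winners run cyclically through the rows, beginning with the second.

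## B Proof of Theorem 2

As before, we may take $d=2$, and we add the blank symbol. The weights for a symbol are now placed on a sphere around its input vector. Put $R=n/(1-\beta)$ and $\mathbf x(b)=(0,3Rb)$. Neuron $(q,a)$ has

$$\boldsymbol w^{(q,a)}=\mathbf x(a)+\big(h,\,(R^r-|h|^r)^{1/r}\big),\qquad\boldsymbol c^{(q,a)}=(q,0),\qquad\text{where } h=\frac{\delta(q,a)-\beta q}{1-\beta}\,.$$

Both $\delta(q,a)$ and $\beta q$ lie in $[0,n]$, so $|h|\le R$ and the weight is well defined. The merge has first coordinate $(1-\beta)h+\beta q=\delta(q,a)$.

Let the descriptor be $(p,y)$ with $p\in S$, and let the input be $\mathbf x(b)$. We minimize the two terms of $\mathrm d_{(q,a)}$ separately.

- The norm $\|\mathbf x(b)-\boldsymbol w^{(q,a)}\|_r$ equals $R$ if $a=b$. Otherwise, it is at least $3R-R=2R$ by the triangle inequality.
- The norm $\|(p,y)-\boldsymbol c^{(q,a)}\|_r=(|p-q|^r+|y|^r)^{1/r}$ is minimal exactly when $q=p$.

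Squaring does not change the minimizers. Thus $(p,b)$ minimizes both terms, and it is the only neuron to do so. Since $\alpha$ and $1-\alpha$ are positive, it is the unique winner. This proves $(*)$ for the present map, and the paragraph "The simulation" of Appendix A applies word for word. $\square$
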